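# A Short Proof of the Non-Stationary Regret Bounds for Online Normalized Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao et al. [2018] showed that online normalized gradient descent (ONGD) and its bandit version (BONGD) have non-stationary regret $O(\sqrt{T+V_TT})$ on weakly pseudo-convex losses, where $V_T$ bounds the path length of the minimizers. We give a short, self-contained proof for the same algorithms with the same parameters. The mean of the bandit estimator always lies in the unit ball, so it is close to the normalized gradient as soon as their inner product is close to one. This reduces the analysis of the estimator to a single scalar inequality. The proof makes no case distinction in the regret recursion, needs no bound on the gradients, and covers every error bound exponent $\gamma>0$.

## 1 Introduction

In online learning, a player picks a point $x_t$ from a convex set $\mathcal X\subset\mathbf R^n$ in each of $T$ periods, and then pays a loss $f_t(x_t)$. When the losses drift, a natural measure of performance is the *non-stationary regret*

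$$\mathrm{Regret}_T^{NS}=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad x_t^*\in\arg\min_{x\in\mathcal X}f_t(x).$$

For convex losses, moving benchmarks were studied by Zinkevich [2003], Besbes et al. [2015] and Yang et al. [2016]. Building on the normalized gradient method (Nesterov [2004], Hazan et al. [2015]), Gao et al. [2018] obtained an $O(\sqrt{T+V_TT})$ bound for the non-convex class of weakly pseudo-convex losses. Their Theorem 1 assumes gradient feedback. Their Theorem 3, which takes up most of their analysis, assumes only two function values per period. Related bounds for other algorithms and function classes appear in Roy et al. [2019] and Lara and Vega [2024].

The difficulty in the bandit setting is the bias of the estimator $\mathrm{sign}(f(x+\epsilon v)-f(x))\,v$, where $v$ is uniform on the unit sphere. Gao et al. [2018] control it in three steps. They bound the area of an equatorial band, evaluate the vector integral of $\mathrm{sign}(d^\top v)v$, and compare the estimator with this integral off the band. The regret analysis then splits according to the size of the gradient. A symmetric version of the estimator is used in dueling optimization by Saha et al. [2021]. The sharper analysis of Ren et al. [2026, Lemmas 3.1–3.2 and Proposition 3.3] also consists of these three steps.

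In this paper we replace them with the observation that

$$\|m-u\|^2\le 2\,(1-m^\top u)\qquad\text{whenever }\|m\|\le\|u\|=1.\tag{1}$$

We apply it with $m$ the mean of the scaled estimator and $u$ the normalized gradient. The resulting proof differs from the earlier ones in the following ways.

- It uses neither the vector integral nor the area of a band. Beyond symmetry, it needs one fact about the sphere: a cap projects onto a ball. For $\gamma\le1$, even this fact can be dropped (Remark 2).
- One inequality, (8) below, serves for large, small and zero gradients. One telescoping sum serves for both algorithms.
- It does not use the bounded gradient assumption. It also covers $\gamma>1$, which the statement of Gao et al. [2018] includes but their written proof does not (Remark 3).

Several ingredients are known. The telescoping sum is due to Zinkevich [2003]. The bound $\|m\|\le1$ expresses the extremal property of halfspaces behind the theorem of Chow [1961]; see also Harms [2018]. Barakat [2026, Proposition 5.1] records this bound for the symmetric estimator, together with a qualitative statement that the bias vanishes in the limit. The quantity $\mathsf E|z^\top v|$ is central to the analysis of Bergou et al. [2020], and our projection step is the one in Cauchy's surface area formula. The recent preprint arXiv:2612.48260 also cancels an inverse gradient norm in a bias bound, there against the optimality gap. Our contribution is the use of (1) to bound the bias, and the short regret proof that results.

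Section 2 fixes the assumptions. Sections 3 and 4 treat gradient feedback and bandit feedback respectively, and Section 5 concludes.

## 2 Problem Setup

Let $\mathcal X\subset\mathbf R^n$ be closed and convex, with $\|x\|\le R$ on $\mathcal X$, and let $\Pi_{\mathcal X}$ be the Euclidean projection onto it. The losses $f_1,\dots,f_T$ are differentiable. We set $g/\|g\|=0$ when $g=0$. The definitions in this paper follow Gao et al. [2018].

**Definition 1 (Path Variation)** *The losses belong to $\mathcal S_T$ if they have minimizers $x_t^*\in\arg\min_{\mathcal X}f_t$ with $\sum_{t=1}^{T-1}\|x_t^*-x_{t+1}^*\|\le V_T$.*

We fix such minimizers, and all later conditions refer to them.

**Definition 2 (Weak Pseudo-Convexity)** *The losses are weakly pseudo-convex with constant $K>0$ if, for all $t$ and all $x\in\mathcal X$,*

$$f_t(x)-f_t(x_t^*)\le K\,\frac{\nabla f_t(x)^\top(x-x_t^*)}{\|\nabla f_t(x)\|}.$$

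For the iterates $x_t$ of either algorithm, we write

$$g_t=\nabla f_t(x_t),\qquad u_t=g_t/\|g_t\|,\qquad w_t=x_t-x_t^*.$$

We also put $B=4R^2+6RV_T$.

## 3 The First-Order Setting

Here the player observes $g_t$ after playing $x_t$.

> **Algorithm 1 (ONGD).** Start from $x_1\in\mathcal X$. In period $t$, play $x_t$ and set $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta u_t)$.

We state Zinkevich's estimate for arbitrary directions, so that it applies in Section 4 as well.

**Lemma 1** *Let the losses belong to $\mathcal S_T$, and let $q>0$ and $\eta=q\sqrt{B/T}$. If $x_1\in\mathcal X$ and $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta G_t)$ with $\|G_t\|\le1/q$, then*

$$\sum_{t=1}^TG_t^\top w_t\le\frac{\sqrt{BT}}{q}.$$

**Proof:** The projection is nonexpansive, so

$$2\eta\,G_t^\top w_t\le\|x_t-x_t^*\|^2-\|x_{t+1}-x_t^*\|^2+B/T.$$

For $x\in\mathcal X$, the map $y\mapsto\|x-y\|^2$ is $4R$-Lipschitz on $\mathcal X$. Summing over $t$ therefore gives

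$$2\eta\sum_{t=1}^TG_t^\top w_t\le4R^2+\sum_{t=2}^T\big(\|x_t-x_t^*\|^2-\|x_t-x_{t-1}^*\|^2\big)+B\le4R^2+4RV_T+B\le 2B.$$

Divide by $2\eta$. □

**Theorem 1** *Let the losses belong to $\mathcal S_T$ and be weakly pseudo-convex with constant $K$. Then ONGD with $\eta=\sqrt{B/T}$ satisfies*

$$\mathrm{Regret}_T^{NS}\le K\sqrt{BT}=O(\sqrt{T+V_TT}).$$

**Proof:** The regret is at most $K\sum_tu_t^\top w_t$. Apply Lemma 1 with $G_t=u_t$ and $q=1$. □

**Remark 1** Gao et al. [2018] print the bound $\frac12K\sqrt{BT}$, although their computation yields $K\sqrt{BT}$. The larger constant is the correct one. For $\mathcal X=[-1,1]$, $T=1$, $f_1(x)=x$ and $x_1=1$, we may take $K=R=1$ and $V_T=0$, and the regret is $2=K\sqrt{BT}$.

## 4 The Zeroth-Order Setting

Now the player observes only the loss at $x_t$ and at one point at distance $\epsilon$ from $x_t$. Two further conditions are imposed.

**Definition 3 (Error Bound)** *There are $D,\gamma>0$ with $\|x-x_t^*\|\le D\|\nabla f_t(x)\|^\gamma$ for all $t$ and all $x\in\mathcal X$.*

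**Definition 4 (Lipschitz Gradient)** *There is $L>0$ such that every $\nabla f_t$ is $L$-Lipschitz.*

The second query may lie outside $\mathcal X$. As in the proof of Gao et al. [2018], Definition 4 is understood to hold along the segment between the two queries. We use only its standard consequence that each $f=f_t$ satisfies

$$|f(x+\epsilon v)-f(x)-\epsilon\nabla f(x)^\top v|\le L\epsilon^2/2\qquad(x\in\mathcal X,\ \|v\|=1).\tag{2}$$

Let $v$ be uniform on the unit sphere. By rotation invariance, there is a constant $Q_n\in(0,1]$ such that

$$\mathsf E|z^\top v|=Q_n\|z\|\qquad\text{for all }z\in\mathbf R^n.\tag{3}$$

This $Q_n$, the mean absolute value of a coordinate of $v$, is the constant of the same name in Gao et al. [2018].

**Theorem 2** *Let $f$ satisfy (2), and let $x\in\mathcal X$ with $g=\nabla f(x)\ne0$. Put $s=\mathrm{sign}(f(x+\epsilon v)-f(x))$ and $m=\mathsf E[sv]/Q_n$. Then*

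$$\Big\|m-\frac g{\|g\|}\Big\|\le\min\Big\{2,\ \frac{\sqrt n\,L\epsilon}{\|g\|}\Big\}.$$

**Proof:** By (3), $\|m\|^2=\mathsf E[s\,m^\top v]/Q_n\le\|m\|$. Hence $\|m\|\le1$, which gives the bound $2$.

Put $u=g/\|g\|$, $p=u^\top v$ and $a=L\epsilon/(2\|g\|)$. By (2), $sp=|p|$ whenever $|p|>a$. Thus (1) and (3) give

$$\|m-u\|^2\le2(1-m^\top u)=\frac2{Q_n}\mathsf E\big[|p|-sp\big]\le\frac4{Q_n}\mathsf E\big[|p|\,\mathbf 1_{|p|\le a}\big].\tag{4}$$

It remains to show $\|m-u\|\le2\sqrt n\,a$, for which we may assume $a<1$. Orthogonal projection onto $u^\perp$ multiplies surface area at $v$ by $|p|$. It maps each of the caps $\{p>a\}$ and $\{p<-a\}$ bijectively onto an $(n-1)$-dimensional ball of radius $\sqrt{1-a^2}$. Therefore

$$\mathsf E\big[|p|\,\mathbf 1_{|p|>a}\big]=Q_n(1-a^2)^{(n-1)/2},\tag{5}$$

where the constant is read off at $a=0$. (For $n=1$, both sides equal $1$.) Since $(1-a^2)^{(n-1)/2}\ge(1-a^2)^n\ge1-na^2$, the right side of (4) is at most $4na^2$. □

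The bandit algorithm uses $sv/Q_n$ as its search direction.

> **Algorithm 2 (BONGD).** Start from $x_1\in\mathcal X$ and put $\epsilon=\delta^2/L$. In period $t$, draw $v_t$ uniformly from the unit sphere, independently of the past. Play $x_t$ and $x_t+\epsilon v_t$, and set
> $$G_t=\frac{\mathrm{sign}\big(f_t(x_t+\epsilon v_t)-f_t(x_t)\big)}{Q_n}\,v_t,\qquad x_{t+1}=\Pi_{\mathcal X}(x_t-\eta G_t).$$

Both queries are charged, so the expected regret is

$$\mathrm{ERegret}_T^{NS}=\mathsf E\sum_{t=1}^T\big(f_t(x_t)+f_t(x_t+\epsilon v_t)-2f_t(x_t^*)\big).$$

The following is Theorem 3 of Gao et al. [2018], with explicit constants and without the bounded gradient assumption.

**Theorem 3** *Let the losses satisfy Definitions 1–4, and put $H=\max\{D,2R\}$. Then BONGD with $\eta=Q_n\sqrt{B/T}$ and $\delta=\min\{T^{-1/(2\gamma)},T^{-1/4}\}$ satisfies*

$$\mathrm{ERegret}_T^{NS}\le\frac{2K}{Q_n}\sqrt{BT}+4KH\sqrt{nT}+\frac1{2L}=O(\sqrt{T+V_TT}).\tag{6}$$

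**Proof:** Put $\theta=\min\{1,\gamma\}$, so that $\delta^{2\theta}=\max\{\delta^2,\delta^{2\gamma}\}\le T^{-1/2}$. The error bound and $\|w_t\|\le2R$ give

$$\|w_t\|\le H\min\{1,\|g_t\|^\gamma\}\le H\|g_t\|^\theta.\tag{7}$$

Let $m_t=\mathsf E[G_t\mid x_t]$. By Theorem 2, (7) and the inequality $\min\{1,y\}\le y^\theta$ for $y\ge0$,

$$\|m_t-u_t\|\,\|w_t\|\le2\sqrt n\Big(\frac{\delta^2}{\|g_t\|}\Big)^{\theta}H\|g_t\|^\theta\le2H\sqrt{n/T}.\tag{8}$$

The final bound also holds when $g_t=0$, since then $w_t=0$.

Now use weak pseudo-convexity, then (8) together with $\mathsf E[m_t^\top w_t]=\mathsf E[G_t^\top w_t]$, and finally Lemma 1 with $q=Q_n$:

$$\begin{aligned}\mathsf E\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big)&\le K\,\mathsf E\sum_{t=1}^Tu_t^\top w_t\\&\le K\,\mathsf E\sum_{t=1}^TG_t^\top w_t+2KH\sqrt{nT}\\&\le\frac K{Q_n}\sqrt{BT}+2KH\sqrt{nT}.\end{aligned}$$

For the second query, (2) and $\mathsf E[v_t\mid x_t]=0$ give

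$$\mathsf E\big[f_t(x_t+\epsilon v_t)-f_t(x_t)\big]\le\frac{L\epsilon^2}2=\frac{\delta^4}{2L}\le\frac1{2LT}.$$

Summing this over $t$ and adding twice the preceding bound proves (6). □

The two remarks below are not needed for the proof.

**Remark 2** For $\gamma\le1$, the projection formula (5) can be omitted. The last expectation in (4) is trivially at most $\min\{1,a\}\le a^\gamma$, and $\|w_t\|^2\le2RD\|g_t\|^\gamma$. Hence

$$\|m_t-u_t\|^2\|w_t\|^2\le\frac4{Q_n}\Big(\frac{\delta^2}{\|g_t\|}\Big)^\gamma\,2RD\|g_t\|^\gamma\le\frac{8RD}{Q_nT}.$$

This can replace (8), at the cost of a different constant. In this range, the only properties of the random unit vector that the proof uses are (3) and $\mathsf Ev=0$.

**Remark 3** When Gao et al. [2018] merge their inequalities (9) and (12), they bound a term of order $\delta$ by a constant times $\delta^\gamma$. That step requires $\gamma\le1$. Larger exponents do occur: a nonzero linear loss on a ball satisfies Definition 3 for every $\gamma>0$. The proof above covers them because the bias in Theorem 2 is of order $\delta^2/\|g\|$.

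## 5 Concluding Remarks

We have derived the $O(\sqrt{T+V_TT})$ regret bounds for ONGD and BONGD from one telescoping sum and one estimate of an inner product. In the bandit setting, a wrong sign can occur only in directions nearly orthogonal to the gradient, and these directions contribute little to the inner product. The constraint $\|m\|\le1$ then controls all other components of the bias. The error bound enters only through (7), and it would be interesting to know how far it can be weakened without changing the algorithm.
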